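# THE COST OF UNKNOWN DISPERSION IN MINIMAX ESTIMATION OF A MULTIVARIATE NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

When the variance $D$ of $X\sim N_k(\theta,DI)$ is estimated with $n$ degrees of freedom, the James–Stein rule keeps the fraction $n/(n+2)$ of its savings in invariant quadratic risk over $X$. This is shown to be a general law. For $k\ge4$, take any estimator designed for unit variance and rescale it with the true $D$. Some minimax rule that does not know $D$ keeps the fraction $n/(n+2)$ of its savings, for every $n\ge1$ and at every parameter point, up to a remainder $2\sqrt k\log(k+\|\theta\|^2/D)$. No larger fraction works for all $k$.

A completely unknown covariance matrix, estimated with $N$ degrees of freedom, behaves differently. For priors with signal-to-noise ratio at most $k^B$, where $B\ge8$ is fixed, the worst-case increase in Bayes risk is asymptotic to $k\operatorname{erf}(k^{3/2}/(8N))$ as $k\to\infty$ with $k\le N=o(k^2/\log k)$. An explicit minimax rule attains this value.

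## 1. Introduction

Suppose that $\theta$ is to be estimated from $X\sim N_k(\theta,\Sigma)$ under the invariant loss $L=(\hat\theta-\theta)'\Sigma^{-1}(\hat\theta-\theta)$. The estimator $X$ has constant risk $k$, the minimax value. Any other rule can be judged by its *savings*

$$\Delta(\theta,\Sigma;\hat\theta)=k-EL, \tag{1.1}$$

and it is minimax when its savings are never negative.

Let $\Sigma=DI$ for the moment, and suppose that $\hat D\sim D\chi^2_n/(n+2)$ is observed independently of $X$. We write $D$ for $DI$ in (1.1), and $n=\infty$ means $\hat D=D$. The rule $[1-(k-2)\hat D/\|X\|^2]X$ of James and Stein [11] saves exactly $n/(n+2)$ times as much as it would with $D$ known.

Efron and Morris [4] studied all orthogonally and scale invariant rules, and obtained minimax conditions that weaken as $n$ grows. They also treated a completely unknown $\Sigma$, estimated by a Wishart matrix with $N$ degrees of freedom. For invariant rules this problem has the same risk functions as the scalar one, with $n=N-k+1$. Their theory suggests that a few spare degrees of freedom are almost as good as knowledge of $\Sigma$.

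Estimators that exploit sparsity, low rank or a general prior distribution lie outside that theory, and substituting $\hat D$ for $D$ in a general rule can destroy nearly all of its savings (Example 2). We ask how much of the savings available with known dispersion can be kept, by a minimax rule, when the dispersion is estimated.

For a scalar variance the answer is again $n/(n+2)$. Given $k\ge4$ and any estimator $\delta$ for unit variance, Theorem 2 provides a minimax rule $\hat\theta(X,\hat D)$ with

$$\Delta(\theta,D;\hat\theta)\ge\frac n{n+2}\Big[\Delta(\theta/\sqrt D,1;\delta)-2\sqrt k\log(k+\|\theta\|^2/D)\Big] \tag{1.2}$$

for all $\theta$ and $D$. Savings range up to $k$, so the remainder is of smaller order when $\log(k+\|\theta\|^2/D)=o(\sqrt k)$. Section 3 shows that the fraction is best possible. It also shows that the order of the remainder is best possible for $\sqrt k\le n\le k$ and strong signals.

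For a completely unknown $\Sigma$ the answer is different. Compare the average risk of a rule under a prior with the Bayes risk for known $\Sigma$. Under the restrictions on $N$ and the signal-to-noise ratio stated in the summary, the unavoidable worst-case difference is

$$(1+o(1))\,k\operatorname{erf}\Big(\frac{k^{3/2}}{8N}\Big),\qquad \operatorname{erf}(z)=\frac2{\sqrt\pi}\int_0^ze^{-t^2}dt \tag{1.3}$$

(Theorem 6). Thus, for these priors, $n\to\infty$ at any rate makes an unknown scalar variance cost $o(k)$, whereas an unknown matrix costs $o(k)$ if and only if $N/k^{3/2}\to\infty$. The equivalence of the two problems does not extend from invariant rules to all rules.

Our estimators are multiple shrinkage rules in the sense of George [5]; see [2] for recent work with known variance. Stein [16] showed that rules of the special form $X+\hat Dg(X)$ obey the $n/(n+2)$ law exactly, and the minimaxity of the family in Section 2 is essentially due to these two authors. The new point there is that one function $g$ can nearly match an arbitrary estimator at all variances simultaneously.

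Oracle inequalities for mixtures of least squares estimators appear in [12] for known variance and in [7] for unknown variance. The selection method of [1] allows arbitrary estimators and unknown variance, at the price of a multiplicative constant in the risk and terms measuring approximation by linear models. Admissible minimax invariant rules for unknown $D$ are given in [13]. Our upper bounds use the connection between quadratic risk and logarithmic loss found in [6, 17]. Two of our lower bounds adapt random coding for the Gaussian channel [10, 15] and soft covering [9].

## 2. Minimax rules that keep the fraction $n/(n+2)$

All priors $G$ on $\theta$ are probability distributions with finite second moment. Let $\Delta(G,\Sigma;\hat\theta)$ be the average of (1.1) under $G$, and let $\Delta^*(G,\Sigma)$ be this average for the Bayes rule with $\Sigma$ known.

In this section $\Sigma=DI$ and $k\ge4$. For a unit vector $\omega$ put $x_\omega=x-(\omega'x)\omega$. For a probability distribution $\mu$ on the unit sphere define

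$$\hat\theta_\mu=X+\hat Dg_\mu(X),\qquad g_\mu(x)=-(k-3)\frac{\int x_\omega\|x_\omega\|^{1-k}\mu(d\omega)}{\int\|x_\omega\|^{3-k}\mu(d\omega)}. \tag{2.1}$$

Both kernels are locally integrable in $x$, so $g_\mu$ is defined almost everywhere. The rule is a weighted average of James–Stein rules, each shrinking toward a line through the origin.

**THEOREM 1.** *Let $k\ge4$ and $1\le n\le\infty$. Every rule (2.1) is minimax. If $\mu$ is the distribution of $\theta/\|\theta\|$ under a prior $G$, with any fixed direction assigned to $\theta=0$, then for all $D>0$*

$$\Delta(G,D;\hat\theta_\mu)\ge\frac n{n+2}\Big[\Delta^*(G,D)-2\sqrt k\int\log(k+\|\theta\|^2/D)\,G(d\theta)\Big]. \tag{2.2}$$

**THEOREM 2.** *Let $k\ge4$ and let $\delta:\mathbb R^k\to\mathbb R^k$ be measurable. There is a distribution $\mu$ such that the minimax rule $\hat\theta_\mu$ satisfies (1.2) for all $\theta$, all $D>0$ and all $1\le n\le\infty$.*

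**REMARK 1.** The benchmark in (1.2) is the savings of $\sqrt D\,\delta(X/\sqrt D)$, which uses the true variance. The estimator $\delta$ need not be continuous or minimax. Theorem 2 asserts only the existence of $\mu$, while Theorem 1 identifies it for a given prior. We do not claim that the rules (2.1) are admissible.

**EXAMPLE 1.** The uniform $\mu$ gives the James–Stein rule with $k-3$ in place of $k-2$. By Theorem 1 this one rule serves for all spherically symmetric priors. A point mass at $(1,\dots,1)'/\sqrt k$ gives the familiar rule that shrinks toward the grand mean.

**EXAMPLE 2.** Let $\delta$ be the James–Stein rule shrinking toward a point $\theta_0$ with $\|\theta_0\|=k$. With $D$ known it saves $k-2$ at $\theta=\sqrt D\theta_0$. Given $V=\hat D/D$, the substituted rule $\hat D^{1/2}\delta(X/\hat D^{1/2})$ saves

$$(k-2)^2(2V-V^2)\,E\|Z+(1-\sqrt V)\theta_0\|^{-2},\qquad Z\sim N_k(0,I).$$

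For fixed $n$, bounded convergence shows that the average of this is at most $o(k)$. The rule (2.1) with $\mu$ concentrated at $\theta_0/k$ saves $(k-3)n/(n+2)$ at the same point.

The proofs use two lemmas, stated so that they also apply in Section 4. In both, $\Sigma=I$, $\theta\sim G$, and $X=\theta+Z$ has density $p$. Write $\varphi$ for the density of $Z$. Let $K(y,x)$ be positive, bounded and smooth in $x$, with first and second partial derivatives in $x$ bounded by a constant multiple of $K$. Put

$$m(x)=\int K(y,x)G(dy),\qquad g=\nabla\log m,\qquad \ell=\log(p/m).$$

Then $g$ and its first derivatives are bounded. The function $\log p(x)+\|x\|^2/2$ is convex and grows at most quadratically, so $\nabla\ell$ grows at most linearly. These facts justify the integrations by parts below. Matrix norms are operator norms unless marked otherwise.

**LEMMA 1.** *Let $S$ be a symmetric matrix with $\|S-I\|\le\eta\le\frac12$, and suppose $\operatorname{div}(S\nabla m)\le0$. Then $X+Sg(X)$ has nonnegative savings at every $\theta$, $E\|Z\|\,\|g(X)\|\le2k$, and*

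$$\Delta^*(G,I)-\Delta(G,I;X+Sg)\le-EZ'\nabla\ell(X)+4\eta k. \tag{2.3}$$

**PROOF.** The hypothesis gives $\operatorname{div}(Sg)\le-g'Sg$. Fix $\theta$. By Stein's identity,

$$\gamma:=-EZ'Sg\ge Eg'Sg .$$

The Schwarz inequality gives $\gamma^2\le(1+\eta)k\gamma$. Hence $\gamma\le3k/2$, $E\|g\|^2\le3k$ and $E\|Z\|\,\|g\|\le2k$. The savings equal $2\gamma-E\|Sg\|^2$, which is at least $(1-\eta)\gamma$. This is nonnegative, and it is at least $-EZ'g-4\eta k$.

The Bayes rule is $X+\nabla\log p(X)$, and $\nabla\log p(X)=-E(Z\mid X)$. Therefore $\Delta^*=-EZ'\nabla\log p(X)$. Averaging over $\theta$ and subtracting proves (2.3). ∎

**LEMMA 2.** *Let $w>0$ satisfy $\int mw\,dx\le1$, and let $\xi$ be a random variable with $E\xi^2\le2k$. Whenever the expectations exist,*

$$E\xi\ell(X)\le E\,\xi_+\log\frac{\varphi(Z)}{K(\theta,X)}-E\,\xi_-\log w(X)+3\sqrt k. \tag{2.4}$$

**PROOF.** Let $U_1=\log w(X)-\ell(X)$ and $U_2=\ell(X)-\log\{\varphi(Z)/K(\theta,X)\}$. Then $Ee^{U_1}=\int mw\le1$. Also $Ee^{U_2}=1$, because $E\{K(\theta,X)/\varphi(Z)\mid X\}=m(X)/p(X)$. Thus $P(U_i>u)\le e^{-u}$ and $E(U_i)_+^2\le2$. The left side of (2.4) exceeds the first two terms on the right by

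$$E(\xi_+U_2+\xi_-U_1)\le(2k)^{1/2}(2+2)^{1/2}<3\sqrt k. \qquad ∎$$

From now on $\xi=k-\|Z\|^2$, and $f$ is the $\chi^2_{k+2}$ density. The $\chi^2_k$ density multiplied by $k-s$ equals $2kf'(s)$. Stirling's formula therefore gives, for $k\ge64$,

$$c_k:=E\xi_+=E\xi_-=2kf(k),\qquad \tfrac12\sqrt k\le c_k\le\sqrt{k/\pi}.$$

If the law of $Z$ is weighted by $\xi_-/c_k$, it remains symmetric, and $\|Z\|^2$ has mean at most $k+2k/c_k\le k+4\sqrt k$. Jensen's inequality then gives

$$E\,\xi_-\log(1+\|X\|^2)\le c_k\int\log\{2(k+\|\theta\|^2)\}\,G(d\theta),\qquad k\ge64. \tag{2.5}$$

**PROOF OF THEOREM 1.** First let $n=\infty$. Since $g_\mu$ is homogeneous of degree $-1$, and rescaling $G$ does not change $\mu$, we may take $D=1$. For $0<\varepsilon\le1$ use

$$K(y,x)=(\varepsilon+\|x_\omega\|^2)^{-z},\qquad z=(k-3)/2,$$

where $\omega$ is the direction of $y$. This kernel is superharmonic in $x$, so Lemma 1 applies with $S=I$ and $\eta=0$. As $\varepsilon\to0$, $g\to g_\mu$ almost everywhere. By Fatou's lemma, risk bounds that are uniform in $\varepsilon$ pass to $\hat\theta_\mu$. Every $\mu$ arises from some prior, so all the rules are minimax when $n=\infty$.

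If $4\le k\le64$, then $2\sqrt k\log k\ge k$ and (2.2) follows from minimaxity. Suppose $k>64$. Integration by parts turns the right side of (2.3) into $E\xi\ell(X)$. When $\omega$ is the direction of $\theta$ we have $\|X_\omega\|\le\|Z\|$, and hence

$$\frac{\varphi(Z)}{K(\theta,X)}\le a:=e^{1/2}(2\pi)^{-k/2}(2z/e)^z .$$

In cylindrical coordinates,

$$\int\|x_\omega\|^{3-k}(1+\|x\|^2)^{-2}dx=\frac{\pi^{(k+1)/2}}{\Gamma(z+1)}=:\frac1b .$$

So $w(x)=b(1+\|x\|^2)^{-2}$ is allowed in Lemma 2. Stirling's inequality gives $a/b\le e^{1/2}\{8(k-3)\}^{-1/2}\le\frac14$. Let $A=\int\log(k+\|\theta\|^2)G(d\theta)$, so that $A\ge\log64$. By (2.4) and (2.5),

$$E\xi\ell(X)\le c_k\{\log(a/b)+2\log2+2A\}+3\sqrt k\le(2\pi^{-1/2}A+3)\sqrt k\le2A\sqrt k .$$

This proves (2.2) for $n=\infty$.

For finite $n$ we use Stein's device. The finite risk just obtained implies $E\|g_\mu(X)\|^2<\infty$, and $E\hat D/D=E\hat D^2/D^2=n/(n+2)$. Expanding the loss and using independence gives

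$$\Delta(\theta,D;X+\hat Dg_\mu)=\frac n{n+2}\,\Delta(\theta,D;X+Dg_\mu). \tag{2.6}$$

Both assertions follow. ∎

**PROOF OF THEOREM 2.** By (2.6) and homogeneity we may take $n=\infty$ and $D=1$. Points where $\delta$ has infinite risk impose no condition. At every other $\theta$ put

$$e(\theta,\mu)=\Delta(\theta,1;\delta)-\Delta(\theta,1;\hat\theta_\mu)-2\sqrt k\log(k+\|\theta\|^2).$$

We seek $\mu$ with $e(\theta,\mu)\le0$ at all these points.

Consider finitely many of them, $\theta_1,\dots,\theta_J$, with directions $\omega_j$. For $q$ in the probability simplex let $\mu_q$ put mass $q_j$ at $\omega_j$, and write $e_j(q)=e(\theta_j,\mu_q)$. These functions are continuous, because $\|g_{\mu_q}(X)\|\le(k-3)\sum_j\|X_{\omega_j}\|^{-1}$ and this bound is square integrable. Theorem 1 gives $\sum_jq_je_j(q)\le0$.

Following Nash [14], apply Brouwer's theorem to the map

$$q_j\mapsto\frac{q_j+e_j(q)_+}{1+\sum_ie_i(q)_+}.$$

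At a fixed point $(e_j)_+=q_j\sum_i(e_i)_+$. If the sum were positive, then $e_j$ would be positive whenever $q_j>0$, contrary to $\sum_jq_je_j\le0$. So all $e_j\le0$ there.

The sets $\{\mu:e(\theta,\mu)\le0\}$ therefore have the finite intersection property. The distributions on the sphere form a weakly compact set, so it remains to show that these sets are closed. The two kernels in (2.1) are rotations of fixed locally integrable functions. They thus depend continuously on $\omega$ as elements of $L^1$ of any ball centered at the origin. If $\mu_i\to\mu$ weakly, the numerator and denominator in (2.1) converge in these $L^1$ spaces. Along a subsequence $g_{\mu_i}\to g_\mu$ almost everywhere, and Fatou's lemma proves closedness. ∎

## 3. Limits on what any estimator can keep

The bounds of this section apply to all estimators, minimax or not.

**THEOREM 3.** *Fix $n<\infty$, $c>n/(n+2)$ and $C>0$, and let $\delta$ be the James–Stein rule. For all sufficiently large $k$, no estimator $\hat\theta(X,\hat D)$ satisfies*

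$$\Delta(\theta,D;\hat\theta)\ge c\,\Delta(\theta/\sqrt D,1;\delta)-C\sqrt k\log(k+\|\theta\|^2/D)\quad\text{for all }\theta,D. \tag{3.1}$$

**PROOF.** Give $s=-\log D$ the density $q(s)=(2/T)\sin^2(\pi s/T)$ on $[0,T]$, whose Fisher information is $4\pi^2/T^2$. Given $D$, let $\theta\sim N_k(0,(1-D)I)$. Then $X\sim N_k(0,I)$ independently of $(D,\hat D)$, and $E(X-\theta\mid X,D,\hat D)=DX$.

Divide (3.1) by $D$ and average. The James–Stein term contributes $c(k-2)$, and for fixed $T$ the remainder contributes $o(k)$. In particular $\hat\theta$ has finite average risk. Write $\hat\theta=X-\hat D(X+h)$, where $h=h(X,\hat D)$, and put $V=\hat D/D$. The left side becomes

$$E\{(2V-V^2)\|X\|^2+2V(1-V)h'X-V^2\|h\|^2\}. \tag{3.2}$$

Given $(X,\hat D)$, the density of $s$ is proportional to $q(s)V^{n/2}e^{-(n+2)V/2}$, with $V=\hat De^s$. Integration by parts gives

$$E\{V(1-V)\mid X,\hat D\}=-\frac2{n+2}E\{Vq'(s)/q(s)\mid X,\hat D\}.$$

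Completing the square in $Vh$ bounds (3.2) by

$$k\Big\{\frac n{n+2}+\frac{16\pi^2}{(n+2)^2T^2}\Big\}.$$

Choose $T$ so that the expression in braces is less than $c$, and let $k\to\infty$. ∎

**THEOREM 4.** *There are absolute constants $c_0>0$ and $B_0$ with the following property. For all large $k$, all $1\le n\le k$ and all $\Lambda\ge k^{B_0}$, there is an estimator $\delta$ such that every $\hat\theta(X,\hat D)$ has*

$$\Delta(\theta,D;\hat\theta)\le\Delta(\theta/\sqrt D,1;\delta)-c_0\min(k,\sqrt k\log\Lambda)$$

*at some point with $\|\theta\|^2/D\le\Lambda$.*

**REMARK 2.** For $\sqrt k\le n\le k$ the factor $n/(n+2)$ accounts for a loss of at most $2\sqrt k$. In that range, and for $\Lambda\ge k^{B_0}$, the remainder in (1.2) therefore has the right order until it reaches the trivial size $k$.

The next lemma proves Theorem 4 and will also give the lower bound in Section 4. It turns a gap $H$ between two log densities of the noise into a gap in risk. Let $\mathcal S$ be the set of covariance matrices with all eigenvalues in $[\frac12,2]$, and let $\varphi_\Sigma$ be the $N_k(0,\Sigma)$ density.

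**LEMMA 3.** *For each $k$, let $\Sigma$ be a random covariance matrix and $W$ an observation related to it. Let $(\Sigma,W)$, $t$ and $Z$ be independent, where $t$ is a symmetric random vector with $\|t\|\le T$ and $Z\sim N_k(0,I)$. Put $e=t+\Sigma^{1/2}Z$, and let $\nu(\cdot\mid W)$ be its conditional density. Suppose there are constants $|d|\le k$ and $11\log k\le H\le k$ such that, with probability $1-O(k^{-2})$,*

$$\Sigma\in\mathcal S,\qquad|\log\det\Sigma-d|\le2\log k,\qquad\log\frac{\varphi_\Sigma(e-t)}{\nu(e\mid W)}\ge H. \tag{3.3}$$

*Then there is a finitely supported $G$ on $Q=[-A,A]^k$, where $A=k^3(1+T)$, with the following property. If $y\sim G$ independently, $\theta=y+t$ and $X=y+e$, then the loss $L$ of any estimator $\hat\theta(X,W)$ satisfies*

$$E\big[\{L-k+\Delta^*(G,\Sigma)\}1_{\Sigma\in\mathcal S}\big]\ge kP\big(|\chi^2_{k+2}-k|\le H-11\log k\big)-O(1). \tag{3.4}$$

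**PROOF.** Put $\kappa=-\frac k2\log(2\pi e)-\frac d2$, where $e$ in $2\pi e$ is Euler's number, so that $|\kappa|\le2k$. Let

$$J=\lceil(2A)^k\exp(\kappa-H/2)\rceil,\qquad\rho=J/(2A)^k.$$

Then $\log\rho=\kappa-H/2+o(1)$. Let $G$ be uniform on points $y_1,\dots,y_J$ drawn independently and uniformly from $Q$. We bound the left side of (3.4) below by a quantity that depends on these points but not on $\hat\theta$. It then suffices to bound the average of that quantity over the points. Write $s=\|Z\|^2$.

*The risk with $\Sigma$ and $t$ known.* List the indices $j$ with $\varphi_\Sigma(X-t-y_j)\ge k^4\rho$. If exactly one is listed, estimate $\theta$ by $y_j+t$. Otherwise use $X$.

The set $\{\varphi_\Sigma\ge k^4\rho\}$ has volume at most $1/(k^4\rho)$. So, given the true point and $(\Sigma,t,Z)$, a false index is listed with probability at most $k^{-4}$. In that event the loss is at most $2s+O(k)$ for $\Sigma\in\mathcal S$. In the opposite event the loss is $0$ if the true index is listed and $s$ if it is not. The Bayes rule does at least as well, so on average over the points

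$$E\big[\{k-\Delta^*(G,\Sigma)\}1_{\Sigma\in\mathcal S}\big]\le E\big[s;\ \Sigma\in\mathcal S,\ \varphi_\Sigma(e-t)<k^4\rho\big]+o(1). \tag{3.5}$$

*The risk with only $W$ known.* Put $T_1=T+2\sqrt k$ and $Q_0=[-A+T_1,A-T_1]^k$. Define the events

$$\mathcal E_0=\{\Sigma\in\mathcal S,\ s\le2k,\ \nu(e\mid W)\le\rho k^{-4}\},\qquad\mathcal E=\mathcal E_0\cap\{X\in Q_0\}.$$

On $\mathcal E_0$ we have $\|e\|\le T_1$, and $\zeta=\Sigma^{-1/2}Z$ has norm at most $2\sqrt k$. Writing $\hat\theta=X-h$, we have there

$$L\ge s-2h'\zeta+\tfrac12\|h\|^2\ge s-2\tilde h'\zeta,\qquad\tilde h=h1_{\|h\|\le8\sqrt k}.$$

Let $b(z,W)=\nu(z\mid W)E(\zeta1_{\mathcal E_0}\mid e=z,W)$. For fixed points $y_j$ it follows that

$$E[L;\Sigma\in\mathcal S]\ge E[s;\mathcal E]-16\sqrt k\;E\int_{Q_0}\Big\|\frac1J\sum_jb(x-y_j,W)\Big\|\,dx. \tag{3.6}$$

The right side does not involve $\hat\theta$.

Changing the signs of $t$ and $Z$ preserves the joint law, so $b$ is odd in $z$. It vanishes for $\|z\|>T_1$, and $\int\|b\|^2dz\le4k\rho k^{-4}$. For $x\in Q_0$ and given $W$, the summands in (3.6) are therefore independent with mean zero. The mean square of their average is at most $4k^{-3}(2A)^{-2k}$. Hence the last term of (3.6) is $O(1/k)$ on average.

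Given a value of $e$ with $\|e\|\le T_1$, the average probability of $X\notin Q_0$ is at most $2kT_1/A=O(k^{-3/2})$. Also $P(s>2k)$ is exponentially small. So the right side of (3.6) has average at least

$$E\big[s;\ \Sigma\in\mathcal S,\ \nu(e\mid W)\le\rho k^{-4}\big]-o(1). \tag{3.7}$$

*Comparison.* Put $H_1=H-11\log k$. On (3.3), $\log\varphi_\Sigma(e-t)$ is within $\log k$ of $\kappa+\xi/2$. Consequently $\varphi_\Sigma(e-t)<k^4\rho$ implies $\xi<-H_1$, while $\xi\le H_1$ implies $\nu(e\mid W)\le\rho k^{-4}$. The complement of (3.3) contributes $O(1)$, by the Schwarz inequality. Subtracting (3.5) from (3.7) leaves at least

$$E[s;|\xi|\le H_1]-O(1)=kP(|\chi^2_{k+2}-k|\le H_1)-O(1). \qquad ∎$$

The density of $(\chi^2_{k+2}-k)/\sqrt{2k}$ tends to the standard normal density, both uniformly and in $L^1$. Hence, uniformly in $H>0$,

$$P(|\chi^2_{k+2}-k|\le H)\sim\sup_{|\mathcal I|=2H}P(\chi^2_{k+2}\in\mathcal I)\sim\operatorname{erf}\Big(\frac H{2\sqrt k}\Big), \tag{3.8}$$

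where the supremum is over intervals.

**PROOF OF THEOREM 4.** By decreasing $\Lambda$ we may assume $\log\Lambda\le\sqrt k$. Put $T=\Lambda^{1/21}$, and choose $B_0$ so that $T\ge k^{28}$. In Lemma 3 take $\Sigma=I$, $d=0$, $W$ independent of everything else, and $t=uv_1$. Here $v_1$ is the first coordinate vector and $u$ is uniform on $[-T,T]$. Then

$$\nu(e)\le\varphi(Z)\sqrt{2\pi}\exp(Z_1^2/2)/(2T),$$

so (3.3) holds with $H=\log T-3\log k$. By (3.4) and (3.8) there is a prior $G$ for which ignorance of $u$ raises the Bayes risk by at least a constant multiple of $\sqrt k\log\Lambda$. Its support lies in $\|y\|\le\sqrt kT^2$.

We now represent this shift by a very small change of scale. Put $R=T^{10}$. Let $\delta_0$ be the Bayes rule for $G$, and define $\delta(x)=Rv_1+\delta_0(x-Rv_1)$. Consider the parameter points

$$\sqrt D=\sigma=1+u/R,\qquad\theta=\sigma(Rv_1+y).$$

They satisfy $\|\theta\|^2/D\le\Lambda$, and the average of $\Delta(\theta/\sqrt D,1;\delta)$ over them is $\Delta^*(G,I)$. Moreover

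$$X-Rv_1=uv_1+\sigma(y+Z),\qquad\theta-Rv_1=uv_1+\sigma y.$$

Projecting $\hat\theta-Rv_1$ onto the ball of radius $2\sqrt kT^2$ cannot increase the loss, and it makes the loss $O(kT^4)$.

Replace $\sigma$ by 1 in the last display, in the law of $\hat D$ and in the loss. Since $|\sigma-1|\le T^{-9}$ and $n\le k$, the law of the data changes by $O(\sqrt kT^{-7})$ in total variation, and the loss changes by $O(kT^{-5})$. The risk thus changes by $o(1)$. The resulting problem is the one covered by Lemma 3. The asserted inequality therefore holds on average, and so at some parameter point. ∎

## 4. The case of a completely unknown covariance matrix

Let $W\sim\text{Wishart}_k(N,\Sigma)$ be independent of $X$, with $N\ge k\ge3$. Put $\hat\Sigma=W/(N+k-1)$ and $l=(k-2)/2$. For a prior $G$ define

$$\tilde\theta_G=X+\hat\Sigma\,\nabla\log m(X),\qquad m(x)=\int\{1+(x-y)'\hat\Sigma^{-1}(x-y)\}^{-l}G(dy). \tag{4.1}$$

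**THEOREM 5.** *For $N\ge k\ge3$ and every $G$, the rule $\tilde\theta_G$ is minimax.*

Fix $B\ge8$, and define the cost of not knowing $\Sigma$ by

$$C(k,N)=\sup_G\ \inf_{\hat\theta}\ \sup_\Sigma\ \{\Delta^*(G,\Sigma)-\Delta(G,\Sigma;\hat\theta)\}. \tag{4.2}$$

The infimum is over all estimators $\hat\theta(X,W)$. The inner supremum is over those $\Sigma$ for which the signal-to-noise ratio $\int\theta'\Sigma^{-1}\theta\,G(d\theta)$ is at most $k^B$.

**THEOREM 6.** *If $k\to\infty$ and $k\le N=o(k^2/\log k)$, then*

$$C(k,N)\sim k\operatorname{erf}\Big(\frac{k^{3/2}}{8N}\Big). \tag{4.3}$$

*The upper bound is attained by the minimax rules $\tilde\theta_G$. The lower bound remains valid when $\Sigma$ is known to lie in $\mathcal S$.*

**REMARK 3.** The cost $C(k,N)$ is nonincreasing in $N$, by sufficiency and convexity of the loss. So $C(k,N)=o(k)$ if and only if $N/k^{3/2}\to\infty$. If $N=o(k^{3/2})$, there are priors for which every minimax rule saves only $o(k)$, at some $\Sigma$ whose knowledge would save $(1-o(1))k$. By comparison, the James–Stein rule keeps the fraction $(k+1)/(k+3)$ of its savings already at $N=2k$. For $k^{3/2}\ll N\ll k^2/\log k$, the cost is asymptotic to $k^{5/2}/(4\sqrt\pi N)$.

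**REMARK 4.** Theorem 6 concerns average risk under the worst prior. Unlike Theorem 2, it is not a pointwise comparison in $\theta$, and particular priors may have a much smaller cost.

**PROOF OF THEOREM 5.** A linear transformation of the data and of $G$ reduces the problem to $\Sigma=I$. Put

$$\varepsilon=\frac1{N+k-1},\qquad v=y-X,\qquad z=W^{-1}v,\qquad F=\varepsilon+v'z.$$

Let $\langle\cdot\rangle$ denote the average over $y$ with weights proportional to $F^{-l}G(dy)$. Then $\tilde\theta_G=X+au$, where $a=(k-2)\varepsilon$ and $u=\langle v/F\rangle$. Write $q=u'W^{-1}u$, which is at most $1/(4\varepsilon)$. Differentiation in $X$ gives

$$\operatorname{div}u=-(k-2)q-k\varepsilon\langle F^{-2}\rangle. \tag{4.4}$$

Let $d_{ij}=\frac12(1+\delta_{ij})\partial/\partial W_{ij}$. The Stein–Haff identity [8] states that

$$E\|u\|^2=E\Big\{(N-k-1)q+2\sum_{i,j}d_{ij}(u_iu_j)\Big\}. \tag{4.5}$$

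Since $d_{ij}F=-z_iz_j$,

$$\sum_{i,j}d_{ij}(u_iu_j)=kq-k\varepsilon\Big\langle\frac{u'z}{F^2}\Big\rangle-(k-2)\Big\langle\frac{(u'z)^2}F\Big\rangle\le kq+\frac{k^2\varepsilon}{4(k-2)}\langle F^{-2}\rangle. \tag{4.6}$$

The inequality follows by completing the square in $u'z$ and using $F\ge\varepsilon$.

To justify (4.5) for every $N\ge k$, multiply $uu'$ by $\psi\{j^{-1}\log\operatorname{tr}(W+W^{-1})\}$, where $\psi$ is smooth, has compact support and equals 1 near zero. The product has compact support in the positive definite cone, so it can be integrated by parts against the Wishart density. The derivative of the cutoff in the direction $uu'$ is $O(q/j)$. All terms in (4.6) are bounded, and $\|u\|^2\le q\|W\|$. Dominated convergence as $j\to\infty$ gives (4.5).

Stein's identity and (4.4)–(4.6) now yield

$$\Delta=-2aE\operatorname{div}u-a^2E\|u\|^2\ge a(k-2)Eq+ak\varepsilon\Big(2-\frac{k\varepsilon}2\Big)E\langle F^{-2}\rangle\ge0. \qquad ∎$$

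The upper bound in Theorem 6 comes from a bound for a fixed, incorrect covariance matrix $S$. It is governed by the Kullback–Leibler divergence of $N_k(0,S)$ from the true law $N_k(0,I)$,

$$H(S)=\tfrac12(\operatorname{tr}S^{-1}-k+\log\det S).$$

**LEMMA 4.** *Let $k\ge64$, $\Sigma=I$ and $\int\|\theta\|^2dG\le\Lambda$. Replace $\hat\Sigma$ in (4.1) by a fixed symmetric $S$ with $\|S-I\|\le\eta\le\frac12$. For an absolute constant $C$, the resulting rule $\tilde\theta$ satisfies*

$$\Delta^*(G,I)-\Delta(G,I;\tilde\theta)\le k\sup_{|\mathcal I|=2H(S)}P(\chi^2_{k+2}\in\mathcal I)+8\eta k+C\sqrt k\log(k+\Lambda). \tag{4.7}$$

**PROOF.** The kernel $K(y,x)=\{1+(x-y)'S^{-1}(x-y)\}^{-l}$ satisfies $\operatorname{div}(S\nabla K)\le0$. By Lemma 1 we need only bound $-EZ'\nabla\ell(X)$.

Write $H=H(S)$ and $s=\|Z\|^2$. The density $f$ is unimodal, so there is a level $c\in(0,f(k)]$ for which $\mathcal I=\{f>c\}$ is an interval of length $2H$. Put $\psi(s)=\min\{1,c/f(s)\}$. We split the expectation with the weights $1-\psi$ and $\psi$.

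For the first part, apply the divergence theorem on balls centered at $\theta$. Since $\operatorname{div}\nabla\log p\ge-k$ and $\operatorname{div}(Sg)\le0$,

$$-E\{Z'\nabla\log p(X)\mid\theta,s\}\le s,\qquad E\{Z'Sg(X)\mid\theta,s\}\le0.$$

Lemma 1 gives $E|Z'(S-I)g|\le2\eta k$. Therefore

$$-E(1-\psi)Z'\nabla\ell\le E(1-\psi)s+2\eta k=kP(\chi^2_{k+2}\in\mathcal I)-2kcH+2\eta k. \tag{4.8}$$

For the second part, integration by parts gives

$$-E\psi Z'\nabla\ell=E\{(k-s)\psi+2s\psi'\}\ell=E\tilde\xi\ell,\qquad\tilde\xi=\xi1_{s\notin\mathcal I},$$

because the expression in braces vanishes on $\mathcal I$. Here $E\tilde\xi_+=E\tilde\xi_-=2kc$, and we apply Lemma 2 to $\tilde\xi$.

The inequality $l\log x\le x/2+l\log(2l/e)$ gives

$$\log\frac{\varphi(Z)}{K(\theta,X)}\le\log a+\tfrac12Z'(S^{-1}-I)Z,\qquad a=e^{1/2}(2\pi)^{-k/2}(2l/e)^l.$$

The term $\frac12Z'(S^{-1}-I)Z$ has mean $\frac12(\operatorname{tr}S^{-1}-k)$ and standard deviation at most $\eta\sqrt{2k}$. Replacing it by its mean in (2.4) costs at most $2\eta k$.

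Take $w(x)=b(1+x'S^{-1}x)^{-2}$, with $1/b=(\det S)^{1/2}\pi^{k/2}/\Gamma(k/2)$. For every $y$, the mean of $\|x-y\|^{2-k}$ over $\|x\|=r$ is at most $r^{2-k}$. A linear change of variables therefore shows that $\int mw\le1$. Since $\Gamma(l+1)\ge(l/e)^l$, we have $a/b\le(\det S)^{1/2}$, and so

$$\log(a/b)+\tfrac12(\operatorname{tr}S^{-1}-k)\le H.$$

Finally, $\tilde\xi_-\le\xi_-$ and $1+x'S^{-1}x\le2(1+\|x\|^2)$. From (2.4), (2.5) and Jensen's inequality we obtain

$$E\tilde\xi\ell\le2kcH+2\eta k+C\sqrt k\log(k+\Lambda). \tag{4.9}$$

The terms $2kcH$ cancel when (4.8) and (4.9) are added, and (2.3) gives (4.7). ∎

**PROOF OF THEOREM 6.** Passing to subsequences, we may assume that $k^{3/2}/N$ is bounded or tends to infinity. In the second case Theorem 5 gives the upper bound $k$. The matching lower bound follows from the first case and monotonicity in $N$: compare with $\lceil k^{3/2}/\gamma\rceil$ degrees of freedom, and then let $\gamma\to\infty$. So assume that $k^{3/2}/N$ is bounded. The right side of (4.3) then has the exact order $k^{5/2}/N$.

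We use the following bound from [3]. For $r\ge k$, all singular values of a $k\times r$ standard normal matrix lie within $2\sqrt k$ of $\sqrt r$, with probability at least $1-2e^{-k/2}$.

*Upper bound.* Transform to $\Sigma=I$, so that $\int\|\theta\|^2dG\le k^B$. For large $k$, the inequality $\|\hat\Sigma-I\|\le\eta:=6\sqrt{k/N}$ fails with probability at most $2e^{-k/2}$. Its failure contributes $o(1)$ to the risk, because $\|\tilde\theta_G-X\|^2\le k^2\|\hat\Sigma\|$.

When the inequality holds, $H(\hat\Sigma)\le\frac14(1+O(\eta))\|\hat\Sigma-I\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Moreover

$$E\|\hat\Sigma-I\|_F^2=\frac{Nk(k+1)+k(k-1)^2}{(N+k-1)^2}\sim\frac{k^2}N.$$

Apply Lemma 4 conditionally on $W$, and then use (3.8) and the concavity of erf on $[0,\infty)$. Uniformly in $G$ and $\Sigma$,

$$\Delta^*(G,\Sigma)-\Delta(G,\Sigma;\tilde\theta_G)\le(1+o(1))\,k\operatorname{erf}\Big(\frac{k^{3/2}}{8N}\Big)+O\Big(\frac{k^{3/2}}{\sqrt N}+\sqrt k\log k\Big).$$

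The last term is $o(k^{5/2}/N)$, since $N\log k=o(k^2)$.

*Lower bound.* We apply Lemma 3 with $t=0$ and $T=0$. Let $N_0=\lceil k^{5/4}\rceil$, and give $\Omega=\Sigma^{-1}$ the distribution $\text{Wishart}_k(N_0,I/N_0)$. Put $M=N+N_0$, so that $M\sim N$. By the singular value bound, $\Sigma\in\mathcal S$ except with exponentially small probability.

The determinant of a matrix $U\sim\text{Wishart}_k(r,I)$ is a product of independent $\chi^2_j$ variables, $r-k<j\le r$. If $k/r\to0$, then

$$E\det U\cdot E(\det U)^{-1}=\frac{r(r-1)}{(r-k)(r-k-1)}\to1.$$

Markov's inequality, applied to the determinant and to its reciprocal, gives

$$P(|\log\det U-\log E\det U|>2\log k)=O(k^{-2}). \tag{4.10}$$

Taking $r=N_0$ verifies the second condition of (3.3), with $d=-\log E\det\Omega=o(k)$.

For the third condition put $V=W+N_0I$ and

$$U=\Omega^{1/2}V\Omega^{1/2}=\Omega^{1/2}W\Omega^{1/2}+N_0\Omega.$$

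The two summands are independent standard Wishart matrices. Hence $U\sim\text{Wishart}_k(M,I)$, independently of $Z$. Given $W$, the law of $\Omega$ is $\text{Wishart}_k(M,V^{-1})$, and integration against it gives

$$\nu(x\mid W)=(2\pi)^{-k/2}\,E\{(\det U)^{1/2}\}\,(\det V)^{-1/2}(1+x'V^{-1}x)^{-(M+1)/2}.$$

At $x=\Sigma^{1/2}Z$ we have $x'V^{-1}x=Z'U^{-1}Z=s/s_1$, where $s=\|Z\|^2$ and, as in Hotelling's statistic, $s_1\sim\chi^2_{M-k+1}$. Thus

$$\log\frac{\varphi_\Sigma(x)}{\nu(x\mid W)}=\log\frac{(\det U)^{1/2}}{E\{(\det U)^{1/2}\}}+\Big\{\frac{M+1}2\log\Big(1+\frac s{s_1}\Big)-\frac s2\Big\}.$$

By Jensen's inequality and (4.10), the first term is at least $-\log k$ with probability $1-O(k^{-2})$. With probability of the same form,

$$s=k+O(\sqrt{k\log k}),\qquad M-s_1=k+O(\sqrt{M\log k})=k(1+o(1)).$$

Since $\log(1+u)\ge u-u^2/2$, the term in braces is then at least

$$\frac{s(M-s_1)}{2s_1}-\frac{Ms^2}{4s_1^2}=(1+o(1))\frac{k^2}{4N}.$$

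So (3.3) holds with a constant $H\sim k^2/(4N)$. It satisfies $H=O(\sqrt k)$ and $H/\log k\to\infty$.

By Lemma 3 and (3.8), there is a prior $G$ on $[-k^3,k^3]^k$ such that every estimator has

$$\Delta^*(G,\Sigma)-\Delta(G,\Sigma;\hat\theta)\ge(1-o(1))\,k\operatorname{erf}\Big(\frac{k^{3/2}}{8N}\Big)$$

at some $\Sigma\in\mathcal S$. For such $\Sigma$ the signal-to-noise ratio is at most $2k^7\le k^B$. This completes the proof. ∎
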